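# Optimal Relaxation Methods for Block Linear Systems without Consistent Ordering

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider linear systems with $d\times d$ blocks and identity diagonal blocks, and deterministic methods which multiply by one block row at a time. For Hermitian systems whose eigenvalues are at least $1-\nu$, $0<\nu<1$, the best worst-case convergence factor per $d$ products, uniformly in the block sizes, is $e^{-dg}$, where $\sinh(dg)/\sinh g=d+2(1-\nu)/\nu$. An explicit stationary method attains this factor. For $d=2$ it is Young's optimal SOR method. No other order of the block rows does better, even if it is chosen adaptively. If the field of values of the Jacobi matrix lies in a compact convex set $U$ with $1\notin U$, the best factor for the cyclic order is given by an extremal problem for meromorphic functions, and stationary $k$-step methods come arbitrarily close to it. This factor is at most $\kappa(U)^{d/(d-1)}$, where $\kappa(U)$ is the factor of the optimal Euler method.

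*Subject Classifications:* AMS(MOS): 65F10, 65Y20, 47B35.

**Contents**

1. Introduction
2. Background Material on Algorithms and Chains
3. Optimal Cyclic Methods with Respect to a Given Set
4. The Positive Definite Case: An Explicit Method
5. The Positive Definite Case: Arbitrary Orders
6. Examples

## §1. Introduction

Let the unknowns of a nonsingular linear system be divided into $d\ge2$ groups, so that $\mathbb C^N=H_0\oplus\dots\oplus H_{d-1}$. Let $P_j$ be the orthogonal projection onto $H_j$, with indices read modulo $d$. We assume that the diagonal blocks have been scaled to the identity (symmetrically, in the positive definite case). The system then reads

$$x=Bx+c,\qquad P_jBP_j=0\quad(0\le j<d),\tag{1.1}$$

where $B$ is the block Jacobi matrix. We call the evaluation of one product $P_jBu$ a *step*, and $d$ steps a *sweep*. If $z_t\in H_t$ denotes the block computed at step $t$, the SOR method is

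$$z_t=(1-\omega)z_{t-d}+\omega P_t\big(B(z_{t-1}+\dots+z_{t-d+1})+c\big).\tag{1.2}$$

Suppose that $d=2$ and that $B$ is Hermitian with largest eigenvalue $\nu\in(0,1)$. By Young's theory [17], the best parameter is $\omega_b=2/(1+\sqrt{1-\nu^2})$, and the convergence factor per sweep is $\omega_b-1$.

Niethammer and Varga [11] placed this result in a general framework. They identified stationary $k$-step methods with Euler methods of summation, and obtained from the Riemann Mapping Theorem an optimal Euler method for a given set $U$. Its factor $\kappa(U)$ per product with $B$ cannot be improved by semiiterative methods [5], and it also governs matrices whose field of values lies in a convex $U$ [4]. In [11, §9], SOR with $d=2$ appears as an optimal Euler method for a reduced system, with the factor $\kappa([-\nu,\nu])^2$ per sweep.

The exponent 2 is the reward for using each block as soon as it is available. Its known extensions require cyclic matrices and suitable orderings (cf. [15, Chap. 4], [17]). Without such hypotheses, overrelaxation may give no acceleration in order of magnitude, even for a positive definite matrix of order three (cf. §6). This suggests the following

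**Question.** Given only a convex set containing the field of values of $B$, how fast can a method converge if it works with one block row at a time? Is the best rate reached by a stationary method?

By a *stationary $k$-step relaxation method* we mean

$$z_t=P_t\Big(B\sum_{n=1}^k\omega_nz_{t-n}+\sum_{n=1}^k\mu_nz_{t-n}+\omega c\Big),\tag{1.3}$$

with fixed coefficients satisfying

$$\omega+\sum_{d\mid n}\mu_n=1,\qquad \sum_{n\equiv j\ (\mathrm{mod}\ d)}\omega_n=\omega\quad(1\le j<d).\tag{1.4}$$

These conditions ensure that $z_t=P_tx$ satisfies (1.3). We compare such methods with all deterministic algorithms, in the worst case over all block sizes. Only products with block rows are counted, and arithmetic is exact.

Our main result concerns Hermitian positive definite systems. Assume only that $B=B^*\le\nu I$, where $0<\nu<1$, and let $g>0$ be the solution of

$$\frac{\sinh dg}{\sinh g}=d+\frac{2(1-\nu)}{\nu}.\tag{1.5}$$

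Then *the optimal factor per sweep is $e^{-dg}$*. It is attained by an explicit stationary method with $d-1$ auxiliary vectors (Theorem 4). On sufficiently large blocks, no deterministic algorithm has a better factor, however it chooses the order of the block rows (Theorem 6). For $d=2$, the method is SOR and $e^{-2g}=\omega_b-1$. For fixed $d$ and $\nu\to1$,

$$1-e^{-dg}\sim\sqrt{\frac{12\,d\,(1-\nu)}{d^2-1}}.\tag{1.6}$$

For a general compact convex $U$ with $0\in U$ and $1\notin U$, we determine the optimal factor among algorithms using the *cyclic* order (Theorem 2). An extremal problem for functions with a pole of order at most $d-1$ takes the place of the Riemann mapping, and methods of the form (1.3) approach the optimum. In particular, the factor

$$\kappa(U)^{d/(d-1)}\tag{1.7}$$

can always be approached, with no assumption on the zero pattern of the off-diagonal blocks (Corollary 3). For ellipses and segments centred at $0$, (1.7) is optimal among all orders. For general $U$, we leave open whether the cyclic order is best.

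Some related work should be mentioned. Acceleration of SOR for two-cyclic matrices is studied in [6], and worst-case bounds for SOR and cyclic coordinate descent are given in [12, 14]. Accelerated cyclic methods for convex minimization appear in [1, 9], without exact minimax factors. Woodworth and Srebro [16] found the deterministic complexity of the related finite-sum problem up to constant factors, and [2] treats products with the whole matrix. Our restriction to deterministic algorithms is essential: accelerated randomized coordinate descent [8] attains, in expectation, a factor $1-c_0\sqrt{1-\nu}$ per sweep with $c_0>0$ independent of $d$.

Two of our tools are borrowed. The device of hiding a banded matrix from an algorithm goes back to Nemirovsky and Yudin [10]. The use of convex duality to produce a method has precedents in [13] and [3]. We know of no earlier occurrence of (1.5), of Theorem 2, or of the exchange argument in §5.

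The paper is arranged as follows. In §2 we define the optimal factors and prove a lemma on lower bounds. General sets are treated in §3. The explicit method is constructed in §4, and its optimality is proved in §5. Examples are given in §6.

## §2. Background Material on Algorithms and Chains

Throughout, $U$ is a compact convex set with more than one point, $0\in U$ and $1\notin U$. Let $W(B):=\{(Bu,u):\|u\|=1\}$. We write $O_d(U)$ for the class of matrices $B$, with blocks of any size, for which $P_jBP_j=0$ for all $j$ and $W(B)\subset U$. Such matrices satisfy $\|B\|\le2\max_{z\in U}|z|$.

Let $\psi$ map the unit disk conformally onto the complement of $U$ in the extended plane, with $\psi(0)=\infty$ and $\psi^{-1}(1)>0$. Then $\kappa(U)=\psi^{-1}(1)$ (cf. [11, §8]).

**Definition 1.** An *algorithm with $m$ steps* is given $U$, the spaces $H_j$ and the vector $c$. At step $t=0,\dots,m-1$ it names an index $j_t$ and a vector $u_t$, and receives $P_{j_t}Bu_t$. It then returns a vector $y$. All choices are arbitrary deterministic functions of the information received. The algorithm is *cyclic* if $j_t\equiv t\pmod d$.

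Let $\varepsilon_m$ be the infimum, over these algorithms, of the supremum of $\|y-x\|/\|x\|$ over $B\in O_d(U)$ and $c\neq0$. We set

$$\kappa_d(U):=\limsup_{m\to\infty}\varepsilon_m^{d/m},$$

and define $\kappa_d^{\rm cyc}(U)$ in the same way from cyclic algorithms. Clearly $\kappa_d(U)\le\kappa_d^{\rm cyc}(U)$.

**Definition 2.** A *chain* consists of a countable set $\Lambda$ of *levels*, each with a *colour* in $\{0,\dots,d-1\}$, a nonzero vector $X\in\ell^2(\Lambda)$, and a bounded operator $J$ on $\ell^2(\Lambda)$. We require that $W(J)\subset U$ and that $J_{\ell\ell'}=0$ whenever $\ell$ and $\ell'$ have the same colour.

A *strategy* builds a chain while an algorithm runs. It starts with a fixed finite set $\Lambda_0$ of *exposed* levels. When $j_t$ is named, it exposes at most one new level, of colour $j_t$. This gives $\Lambda_{t+1}$, and the entries of $J$ on $\Lambda_{t+1}\times\Lambda_{t+1}$ are then fixed. After $m$ steps the chain is completed. The strategy has *margin* $\varepsilon>0$ if the following conditions always hold.

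(i) The vector $Y:=(I-J)X$ is supported in $\Lambda_0$ and does not depend on the $j_t$.

(ii) If $\ell'\in\Lambda_t$, $\ell\notin\Lambda_{t+1}$, and $\ell$ has colour $j_t$, then $J_{\ell\ell'}=0$.

(iii) The part of $X$ outside $\Lambda_m$ has norm at least $\varepsilon\|X\|$.

(iv) For each $\delta>0$ there is a finite set $\Lambda'\supset\Lambda_m$, of size bounded independently of the $j_t$, outside which $X$ has norm at most $\delta\|X\|$.

**Lemma 1.** *Suppose that a strategy has margin $\varepsilon$ against a family of algorithms with $m$ steps. If all $H_j$ have sufficiently large dimension, then for each of these algorithms there are $B\in O_d(U)$ and $c\ne0$ with $\|y-x\|\ge\frac\varepsilon2\|x\|$.*

*Proof.* Take $\Lambda'$ from (iv), let $J'$ be the compression of $J$ to $\Lambda'$, and solve $(I-J')X'=Y$. Since $(I-J)(X-X')$ vanishes on $\Lambda'$,

$$\operatorname{dist}(1,U)\,\|X-X'\|^2\le\big|\big((I-J)(X-X'),X-X'\big)\big|\le\|I-J\|\,\|X-X'\|\,\delta\|X\|.$$

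Hence, for $\delta$ small in terms of $U$ and $\varepsilon$, the part of $X'$ outside $\Lambda_m$ has norm at least $\frac\varepsilon2\|X'\|$.

We assign to each $\ell\in\Lambda'$ a unit vector $q_\ell$ in the block of its colour, so that these vectors are orthonormal. Those for $\Lambda_0$ are chosen first, and $c:=\sum Y_\ell q_\ell$. The vector of a level exposed at step $t$ is chosen orthogonal to $u_0,\dots,u_t$. We answer step $t$ with

$$\sum J_{\ell\ell'}(u_t,q_{\ell'})\,q_\ell,\tag{2.1}$$

summed over $\ell'\in\Lambda_t$ and over those $\ell\in\Lambda_{t+1}$ which have colour $j_t$. The remaining $q_\ell$ are chosen last, orthogonal to all $u_t$ and to $y$. This is possible if $\dim H_j\ge|\Lambda'|+m+1$ for all $j$.

Let $Q$ have the columns $q_\ell$, and put $B:=QJ'Q^*$. Since $U$ is convex and contains $0$, we have $B\in O_d(U)$. By (ii) and the choice of the $q_\ell$, (2.1) equals $P_{j_t}Bu_t$, so the answers are correct for $B$. The solution is $x=QX'$, whereas $y$ is orthogonal to every $q_\ell$ with $\ell\notin\Lambda_m$. □

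## §3. Optimal Cyclic Methods with Respect to a Given Set

**Definition 3.** A *symbol* for $U$ is a function

$$b(\phi)=\sum_{n\ge1-d}b_n\phi^n,\qquad b_n=0\ \text{ whenever } d\mid n,\tag{3.1}$$

such that $\phi^{d-1}b(\phi)$ is bounded and holomorphic in $|\phi|<1$, and the boundary values of $b$ lie in $U$ almost everywhere. We set

$$r_d(U):=\sup\{r\in(0,1):\ b(r)=1\text{ for some symbol }b\},\tag{3.2}$$

with $\sup\emptyset:=0$.

We first note that

$$r_d(U)^{d-1}\le\kappa(U)<1.\tag{3.3}$$

To see this, let $g_U:=-\log|\psi^{-1}|$ outside $U$ and $g_U:=0$ on $U$. This function is continuous and subharmonic in $\mathbb C$. For a symbol $b$, the function $g_U(b(\phi))+(d-1)\log|\phi|$ is subharmonic and bounded above in the punctured disk, and it has radial limits $0$ almost everywhere. It is therefore nonpositive. If $b(r)=1$, this gives $r^{d-1}\le\kappa(U)$.

**Theorem 2.** (a) *Let $r_d(U)<r<1$. There are a method (1.3), (1.4) and a constant $C$, both depending only on $d$, $U$ and $r$, such that for all $B\in O_d(U)$ and all starting vectors $z_s\in H_s$, $-k\le s<0$,*

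$$\|z_t-P_tx\|\le C\,r^t\max_{-k\le s<0}\|z_s-P_sx\|\qquad(t\ge0).$$

(b) *Let $b(r)=1$ for some symbol $b$ and some $r\in(0,1)$. If the blocks are sufficiently large, every cyclic algorithm with $m$ steps has $\|y-x\|\ge\frac12r^{m+d-1}\|x\|$ for some $B\in O_d(U)$ and $c\ne0$.*

*Consequently, $\kappa_d^{\rm cyc}(U)=r_d(U)^d$.*

*Proof.* (a) Consider pairs $(\alpha,\beta)$, where $\alpha=\sum\alpha_n\zeta^n$ is a polynomial and $\beta=\sum\beta_n\zeta^n$ is a Laurent polynomial in which negative exponents are allowed only if they are divisible by $d$. Define the linear functionals

$$L_j(\alpha,\beta):=\sum_{d\mid n}\alpha_nr^n-\sum_{n\equiv j\ (\mathrm{mod}\ d)}\beta_nr^n\qquad(1\le j<d).$$

We claim that some pair satisfies

$$L_1=\dots=L_{d-1}=0,\qquad\operatorname{Re}\big(\alpha(\zeta)-\beta(\zeta)z\big)>0\quad(|\zeta|=1,\ z\in U).\tag{3.4}$$

Suppose not. Then the functions $\operatorname{Re}(\alpha-\beta z)$ for which all $L_j$ vanish form a subspace of continuous functions on $\{|\zeta|=1\}\times U$ which misses the open cone of positive functions. By the theorems of Hahn–Banach and Riesz, a probability measure $\pi$ annihilates this subspace. The pairs in question form a complex vector space, so there are complex numbers $\lambda_j$ with

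$$\int\big(\alpha(\zeta)-\beta(\zeta)z\big)\,d\pi=\sum_{j=1}^{d-1}\lambda_jL_j(\alpha,\beta)\quad\text{for all pairs }(\alpha,\beta).\tag{3.5}$$

The pair $(1,0)$ gives $\sum\lambda_j=1$. The pairs $(\zeta^n,0)$ then show that the marginal of $\pi$ on the circle has the $n$-th moment $r^n$ if $d\mid n$, and $0$ otherwise ($n\ge0$). Its density with respect to normalized arc length is therefore

$$\varrho(\zeta)=\frac{1-r^{2d}}{(1-r^d\zeta^d)(1-r^d\zeta^{-d})}.$$

Let $b(\zeta)$ be the conditional mean of $z$ given $\zeta$. By convexity, $b(\zeta)\in U$ almost everywhere. We now insert the pairs $(0,\zeta^n)$ in (3.5). They show that the Fourier coefficients of $b\varrho$ vanish at all multiples of $d$, and that the coefficient at $-n$ is $\lambda_jr^n$ if $n>0$ and $n\equiv j\not\equiv0\pmod d$. With $L(s):=\sum_{j=1}^{d-1}\lambda_js^j$, this means that

$$b(\zeta)\varrho(\zeta)=\frac{L(r/\zeta)}{1-r^d\zeta^{-d}}+h(\zeta),$$

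where $h$ is bounded and holomorphic in the disk and contains no power whose exponent is divisible by $d$. In particular, $h(0)=0$. Thus $b$ extends to the disk as

$$b(\phi)=\frac{1-r^d\phi^d}{1-r^{2d}}\Big[L(r/\phi)+(1-r^d\phi^{-d})h(\phi)\Big].$$

This is a symbol, and $b(r)=L(1)=1$. Since $r>r_d(U)$, we have a contradiction, and the claim follows.

Fix a pair satisfying (3.4). Let $\delta>0$ be the minimum of the real part in (3.4), and let $k\ge1$ bound the degrees of $\alpha$ and $\beta$. For $B\in O_d(U)$ and any finitely supported sequence of vectors $f_t$, Parseval's identity gives

$$\operatorname{Re}\sum_t\sum_n\big((\alpha_nI-\beta_nB)f_{t-n},f_t\big)\ge\delta\sum_t\|f_t\|^2.$$

If $f_t\in H_t$ for all $t$, the terms $\beta_nB$ with $d\mid n$ contribute nothing, because $P_tBP_t=0$. This removes all negative $n$. Hence the operator

$$(\mathcal Qf)_t:=P_t\sum_{n=0}^k(\alpha_nI-\beta_nB)f_{t-n}$$

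satisfies $\operatorname{Re}(\mathcal Qf,f)\ge\delta\|f\|^2$ on such sequences. A sequence with one nonzero term shows that $\operatorname{Re}\alpha_0\geq\delta$.

We define the method by

$$P_t\sum_{n=0}^kr^n(\alpha_nI-\beta_nB)z_{t-n}=\Big(\sum_{d\mid n}\alpha_nr^n\Big)P_tc,\qquad z_t\in H_t.$$

After division by $\alpha_0$ this has the form (1.3), and the equations $L_j=0$ give (1.4).

Put $f_t:=r^{-t}(z_t-P_tx)$ for $t\ge-k$, and $f_t:=0$ otherwise. Then $(\mathcal Qf)_t=0$ for $t\ge0$. Since $(\mathcal Qf)_t$ involves only terms $f_s$ with $s\le t$, we may apply the inequality for $\mathcal Q$ to $f$ truncated after any index $T\ge0$. This yields

$$\delta\Big(\sum_{t\le T}\|f_t\|^2\Big)^{1/2}\le\Big(\sum_{t=-k}^{-1}\|(\mathcal Qf)_t\|^2\Big)^{1/2}.$$

The right side is at most a constant times the largest starting error, which proves (a).

(b) Take $\Lambda=\{0,1,2,\dots\}$, give level $\ell$ the colour $\ell+1\bmod d$, and put

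$$J_{\ell\ell'}:=b_{\ell'-\ell},\qquad X_\ell:=r^\ell.$$

The Toeplitz operator $J$ has $W(J)\subset U$, since $(Jv,v)$ is an average of boundary values of $b$ for every unit vector $v$. By (3.1), we have a chain. For $\ell\ge d-1$, $(JX)_\ell=r^\ell b(r)=X_\ell$, so (i) holds with $\Lambda_0=\{0,\dots,d-2\}$.

At step $t$ we expose level $t+d-1$. Later levels of the same colour are at least $t+2d-1$, while the levels in $\Lambda_t$ are at most $t+d-2$. This gives (ii). Condition (iii) holds with $\varepsilon=r^{m+d-1}$, and (iv) is clear. Lemma 1 now gives (b).

The last assertion follows from (b), and from (a) with zero starting vectors and the output $y=z_{m-1}+\dots+z_{m-d}$. □

**Corollary 3.** *For every $U$ as in §2,*

$$\kappa_d^{\rm cyc}(U)\le\kappa(U)^{d/(d-1)}.\tag{3.6}$$

*Equality holds if $d$ is even and $U=-U$. If $U$ is an elliptic region or a segment centred at $0$, then for every $d\geq2$,*

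$$\kappa_d(U)=\kappa_d^{\rm cyc}(U)=\kappa(U)^{d/(d-1)}.\tag{3.7}$$

*Proof.* Theorem 2 and (3.3) give (3.6). If $U=-U$, then $\psi$ is odd. For even $d$, the function $\psi(\phi^{d-1})$ is then a symbol, and it takes the value $1$ at $\kappa(U)^{1/(d-1)}$.

In the last case, $\psi(\phi)=\psi_{-1}/\phi+\psi_1\phi$. Let $J$ be tridiagonal, with zero diagonal, $J_{\ell+1,\ell}=\psi_{-1}$ and $J_{\ell,\ell+1}=\psi_1$. With $X_\ell:=\kappa(U)^\ell$ and $\Lambda_0=\{0\}$, where level $0$ has colour $0$, condition (i) holds.

After level $\ell$ is exposed, we wait until all $d-1$ colours other than its own have been named. At the step when the last of them is named, we expose level $\ell+1$ and give it that colour. After $m$ steps, the next level receives one of the colours still awaited, and the remaining levels are coloured so that neighbours differ. Then (ii) and (iv) hold, and at most $m/(d-1)$ new levels have been exposed. The margin is thus at least $\kappa(U)^{1+m/(d-1)}$ against every algorithm. Lemma 1 and (3.6) give (3.7). □

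## §4. The Positive Definite Case: An Explicit Method

Let $0<\nu<1$, and let $B$ in (1.1) be Hermitian with $B\le\nu I$. Put

$$G:=I-B/\nu.$$

Then $G\ge0$ and $P_jGP_j=P_j$. It follows that $\|G^{1/2}P_j\|\le1$, and hence that $G\le dI$. The class under discussion is therefore exactly $O_d(U_\nu)$, where $U_\nu:=[-(d-1)\nu,\nu]$.

The function $\sinh(dg)/\sinh g=\sum_{n=0}^{d-1}e^{(d-1-2n)g}$ increases from $d$ to $\infty$ for $g>0$, so (1.5) has a unique positive solution. From now on,

$$r:=e^{-g},\qquad D:=\frac{\sinh dg}{\sinh g}.$$

Consider the Toeplitz matrix $K=(C_{n-n'})$ of order $d$ with

$$C_0:=1,\qquad C_n:=\nu\cosh ng\quad(0<|n|<d).\tag{4.1}$$

For the vectors $a=(r^n)$ and $a'=(r^{-n})$, $0\le n<d$, we have

$$K=(1-\nu)I+\tfrac\nu2\,(aa'^{\,T}+a'a^T),\qquad a^Ta'=d,\qquad\|a\|\,\|a'\|=D.$$

The smallest eigenvalue of $K$ is thus $1-\nu+\nu(d-D)/2$, and it is simple. By (1.5) it is zero, with eigenvector $a/\|a\|-a'/\|a'\|$.

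We use the following theorem of Carathéodory (cf. [7, §4.1]). A positive semidefinite Toeplitz matrix of order $d$ and rank $d-1$ has a representation

$$C_n=\sum_{i=1}^{d-1}\sigma_i\xi_i^n\qquad(|n|<d),\tag{4.2}$$

with positive $\sigma_i$ and distinct $\xi_i$ of modulus one, and this representation is unique up to order.

In our case, the null vector of $K$ shows that the $\xi_i$ are the zeros of

$$\sum_{n=0}^{d-1}\sinh\!\big((n-\tfrac{d-1}2)g\big)\,\xi^n.\tag{4.3}$$

Since $K$ is real, uniqueness implies that (4.2) is invariant under conjugation. In particular, $C_d:=\sum\sigma_i\xi_i^d$ is real. We put

$$M:=\sum_i\sigma_i|1-r^d\xi_i^d|^2=1+r^{2d}-2r^dC_d,\tag{4.4}$$

$$\tau_i:=\frac{\sigma_i|1-r^d\xi_i^d|^2}{M},\qquad\gamma:=\frac{1-r^{2d}}M.$$

Then $\tau_i>0$, $\sum\tau_i=1$ and $M\ge(1-r^d)^2$.

The method uses $d-1$ vectors $w_i^{(t)}\in\mathbb C^N$, starting from $w_i^{(0)}=0$:

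$$\begin{aligned}u_t&=\sum_{i=1}^{d-1}\tau_iw_i^{(t)},\\ z_t&=P_t\Big(\gamma c-2u_t+\frac2\nu Bu_t\Big),\\ w_i^{(t+1)}&=r\xi_i\,\big(w_i^{(t)}+z_t\big).\end{aligned}\tag{4.5}$$

Each step requires the single product $P_tBu_t$.

**Theorem 4.** *For $B\in O_d(U_\nu)$ and $m\ge d$, the vector $y_m:=z_{m-1}+\dots+z_{m-d}$ computed by (4.5) satisfies*

$$\|y_m-x\|\le\frac{2d}{1-r^d}\;r^{m-d+1}\,\|x\|.\tag{4.6}$$

*Proof.* We first exhibit a periodic solution of (4.5). Put $\hat z_t:=P_tx$ for all integers $t$, and

$$\hat w_i^{(t)}:=\sum_{n\ge1}(r\xi_i)^nP_{t-n}x=\frac1{1-r^d\xi_i^d}\sum_{n=1}^d(r\xi_i)^nP_{t-n}x.\tag{4.7}$$

The last line of (4.5) is satisfied. In $2\hat u_t=2\sum\tau_i\hat w_i^{(t)}$, the coefficient of $P_{t-n}x$, $1\le n\le d$, is

$$\frac2M\sum_i\sigma_i(1-r^d\xi_i^{-d})(r\xi_i)^n=\frac{2r^n}M\,(C_n-r^dC_{n-d}).$$

For $1\le n<d$, by (4.1), this equals

$$\frac{\nu r^n}M\big(r^n+r^{-n}-r^{2d-n}-r^n\big)=\nu\gamma.$$

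For $n=d$, by (4.4), it equals $\gamma-1$. Thus $2\hat u_t=\nu\gamma(x-P_tx)+(\gamma-1)P_tx$. Using $P_tBP_t=0$, we obtain

$$P_t\Big(\gamma c-2\hat u_t+\frac2\nu B\hat u_t\Big)=\gamma P_t(c+Bx)-(\gamma-1)P_tx=\hat z_t,$$

as required.

Next, let $v_i^{(t)}:=w_i^{(t)}-\hat w_i^{(t)}$, $\bar v_t:=\sum\tau_iv_i^{(t)}$ and $e_t:=z_t-P_tx$. Then

$$e_t=-2P_tG\bar v_t,\qquad v_i^{(t+1)}=r\xi_i\,(v_i^{(t)}+e_t).$$

Define $E_t:=\sum\tau_i(Gv_i^{(t)},v_i^{(t)})$. Since $e_t\in H_t$, we have $(Ge_t,e_t)=\|e_t\|^2$ and $2(G\bar v_t,e_t)=-\|e_t\|^2$. Therefore

$$E_{t+1}=r^2\big[E_t+2\operatorname{Re}(G\bar v_t,e_t)+(Ge_t,e_t)\big]=r^2E_t.\tag{4.8}$$

From $\|P_tG^{1/2}\|\le1$ and convexity,

$$\|e_t\|^2\le4(G\bar v_t,\bar v_t)\le4E_t.$$

Finally, $G\le dI$ and (4.7) give

$$E_0\le d\sum_i\frac{\tau_i\,r^2\|x\|^2}{|1-r^d\xi_i^d|^2}=\frac{d\,r^2\|x\|^2}M\le\frac{d\,r^2\|x\|^2}{(1-r^d)^2}.$$

The vectors $e_{m-1},\dots,e_{m-d}$ are orthogonal, and their sum is $y_m-x$. This proves (4.6). □

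*Remark.* We have $u_t=\sum_{n=1}^t\big(\sum_i\tau_i\xi_i^n\big)r^nz_{t-n}$, with real coefficients. Let $S$ be the delay by one step. Applying $\prod_i(1-r^d\xi_i^dS^d)$ to the second line of (4.5) gives, for $t\ge d(d-1)$, a recursion of the form (1.3) with $k=d(d-1)$.

The vector work can also be reduced. Multiplying (4.3) by $1-2\xi\cosh g+\xi^2$ shows that each $\xi_i$ satisfies

$$\xi^{d+1}-\eta\xi^d+\eta\xi-1=0,\qquad\eta:=\frac{\sinh((d+1)g/2)}{\sinh((d-1)g/2)}.$$

Hence $u_t-\eta ru_{t-1}+\eta r^du_{t-d}-r^{d+1}u_{t-d-1}$ is a fixed combination of the blocks $z_{t-1},\dots,z_{t-d-1}$. In this form, a step needs $O(N)$ operations besides its product.

## §5. The Positive Definite Case: Arbitrary Orders

A fixed Toeplitz chain, as in §3, is adapted to one order only. We now represent the extremal chain as the Gram matrix of functions on the real line, and rearrange these functions as the algorithm proceeds. Put

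$$\theta:=\frac{1-\nu}\nu,\qquad\chi(s):=r^{\lceil s\rceil}\quad(s\in\mathbb R),$$

so that $D=d+2\theta$ by (1.5).

**Definition 4.** An *arc* on $(a,b]$ is a real step function $f$, vanishing outside $(a,b]$, such that

$$F_f(s):=\int_a^s(\theta f^2+\chi f)$$

is nonpositive on $[a,b]$ and vanishes at $b$.

For each integer $a$, define $f_a$ on $(a,a+d]$ by

$$f_a(s):=\frac{\chi(s)}{2\theta}\big(r^{d+1-2n}-1\big),\qquad n:=\lceil s\rceil-a\in\{1,\dots,d\}.\tag{5.1}$$

On the $n$-th unit interval,

$$\theta f_a^2+\chi f_a=\frac{r^{2a}}{4\theta}\big(r^{2(d+1-n)}-r^{2n}\big).$$

These values increase with $n$ and have sum zero, so $f_a$ is an arc. Moreover, since $\sum_{n=1}^dr^{d+1-2n}=D$,

$$\sum_{a\in\mathbb Z}f_a=\chi,\qquad\|f_a\|=r^a\|f_0\|>0,\tag{5.2}$$

where the norms are those of $L^2(\mathbb R)$.

**Lemma 5** (Exchange Lemma). *Let $a<a'<b<b'$, and let $f$ and $f'$ be arcs on $(a,b]$ and $(a',b']$. Then there are arcs $\tilde f$ on $(a,b']$ and $\tilde f'$ on $(a',b]$ with*

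$$\tilde f+\tilde f'=f+f',\qquad\tilde f^2+\tilde f'^2=f^2+f'^2.$$

*Proof.* The continuous function $F_f-F_{f'}$ is nonpositive at $a'$ and nonnegative at $b$. It therefore vanishes at some $s_0\in[a',b]$. Interchange the values of $f$ and $f'$ to the right of $s_0$. Then $F_{\tilde f}$ equals $F_f$ up to $s_0$ and $F_{f'}$ afterwards, and the reverse holds for $F_{\tilde f'}$. □

**Theorem 6.** *Let $m\ge1$. If the blocks are sufficiently large, then for every algorithm with $m$ steps, cyclic or not, there are $B\in O_d(U_\nu)$ and $c\ne0$ with*

$$\|y-x\|\ge\tfrac12\,r^{m+2d-2}\,\|x\|.\tag{5.3}$$

*Proof.* We describe a strategy. Start with the arcs $f_a$, $a\ge2-2d$. For $a\le0$, give $f_a$ the colour $a\bmod d$.

Before step $t$, call an arc on $(a,b]$ *closed* if $b\le t$, and *open* if $a\le t<b$. We maintain the following properties:

1. There are exactly $d$ open arcs, one of each colour.
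2. Their right ends are $t+1,\dots,t+d$, in the same order as their left ends.
3. Coloured arcs of the same colour lie on disjoint intervals.
4. The arcs with left end $a\ge t$ are still the original $f_a$.

These properties hold for $t=0$.

Suppose that the algorithm names $j$ at step $t$. If the open arc of colour $j$ has right end $b'>t+1$, apply Lemma 5 to it and to the open arc with right end $b'-1$. The latter has a smaller left end by property 2. Each colour stays with its left end. We repeat this until the arc of colour $j$ ends at $t+1$; the other open arcs keep their relative order. That arc is now closed, and we give the colour $j$ to $f_{t+1}$, which becomes open. Properties 1–4 then hold for $t+1$. Closed arcs are never changed.

After $m$ steps, we continue indefinitely without exchanges, always closing the open arc which ends first.

The levels of the chain are the nonzero arcs so obtained, and a level is exposed when its arc is closed. Put

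$$X_f:=\|f\|,\qquad\Gamma_{ff'}:=\frac{(f,f')}{\|f\|\,\|f'\|},\qquad J:=\nu(I-\Gamma).$$

By property 3, $\Gamma$ is the Gram matrix of a union of $d$ orthonormal families. Hence $0\le\Gamma\le dI$, so $W(J)\subset U_\nu$. Also, $J$ vanishes on pairs of levels of equal colour. It remains to check (i)–(iv).

By Lemma 5, the sum $\Sigma$ of all arcs never changes. By (5.2), $\Sigma(s)=\chi(s)$ for $s>1-d$. Now

$$\big((I-J)X\big)_f=\frac\nu{\|f\|}\big(\theta\|f\|^2+(\Sigma,f)\big).$$

By Definition 4, this vanishes for every arc with left end at least $1-d$. The other arcs are the $f_a$ with $2-2d\le a\le-d$. They are closed from the start, and they form $\Lambda_0$. This proves (i).

The arcs in $\Lambda_t$ vanish to the right of $t$. The arcs of colour $j_t$ outside $\Lambda_{t+1}$ have left ends at least $t+1$. This proves (ii).

The exchanges preserve $\sum\|f\|^2$, so that

$$\|X\|^2=\|f_0\|^2\sum_{a\ge2-2d}r^{2a}.$$

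The arcs $f_a$ with $a\ge m$ are unchanged and lie outside $\Lambda_m$. Hence (iii) holds with $\varepsilon=r^{m+2d-2}$. For (iv), keep the arcs whose left end is less than a sufficiently large integer. Lemma 1 completes the proof. □

Combining Theorems 4 and 6, we obtain

**Corollary 7.** *For $d\ge2$ and $0<\nu<1$,*

$$\kappa_d(U_\nu)=\kappa_d^{\rm cyc}(U_\nu)=e^{-dg},$$

*where $g$ is given by (1.5). This factor is attained by the method (4.5).*

The expansion $D=d+(d^3-d)g^2/6+O(g^4)$ now gives (1.6).

## §6. Examples

**Example 1.** Let $d=2$. Then (1.5) reads $\cosh g=1/\nu$, so that $2r/\nu=1+r^2=\omega_b$. There is a single node $\xi_1=1$, and $\gamma=(1+r^2)/(1-r^2)$. From the second line of (4.5), subtract $r^2$ times the same line at step $t-2$. This gives

$$z_t=(1-\omega_b)z_{t-2}+\omega_bP_t(Bz_{t-1}+c)\qquad(t\ge2).$$

Thus (4.5) is Young's method, and Corollary 7 shows that its factor is optimal among all deterministic algorithms on $O_2([-\nu,\nu])$.

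**Example 2.** Let $d=3$. Then (1.5) reads $\cosh2g=1/\nu$. The nodes are $\pm1$, with weights $\sigma_\pm=(1\pm\nu\cosh g)/2$. Thus (4.5) is a real method with two auxiliary vectors, and its factor per sweep is $(\omega_b-1)^{3/4}$.

For comparison, let $B$ be the $3\times3$ matrix with all off-diagonal entries $-\nu$, which belongs to $O_3(U_\nu)$. The errors of (1.2) obey a scalar recursion with the characteristic polynomial

$$s^3+\omega\nu(s^2+s)+\omega-1.$$

At $\nu=1$ this equals $(s^2+s+1)(s+\omega-1)$. The two nonreal cube roots of unity are simple zeros, at a distance from the third zero which is bounded below for real $\omega$. They therefore move by $O(1-\nu)$, uniformly for $0\le\omega\le2$. Hence SOR has a factor of at least $1-O(1-\nu)$ for every such $\omega$, whereas (4.5) has the factor $1-\frac3{\sqrt2}\sqrt{1-\nu}+O(1-\nu)$.

**Example 3.** The optimal Euler method for $U_\nu$ is the stationary Chebyshev method, with $1-\kappa(U_\nu)\sim2\sqrt{(1-\nu)/d}$ as $\nu\to1$. By (1.6), the method (4.5) converges faster by the ratio

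$$\sqrt{\frac{3d^2}{d^2-1}}$$

in this limit. The ratio is Young's factor $2$ for $d=2$, and it decreases only to $\sqrt3$ as $d\to\infty$. Table 1 shows the factors per sweep for $\nu=0.99$.

**Table 1**

| $d$ | $\kappa(U_\nu)$ | $\kappa_d(U_\nu)$ |
|---|---|---|
| 2 | 0.8676 | 0.7527 |
| 3 | 0.8905 | 0.8081 |
| 4 | 0.9044 | 0.8356 |
| 8 | 0.9314 | 0.8834 |

**Example 4.** Let $U=[-\nu,\nu]$, so that $B$ is Hermitian with spectral radius at most $\nu$. By (3.7),

$$\kappa_d(U)=(\omega_b-1)^{d/(2d-2)}.$$

As $d$ grows, this passes from $\omega_b-1$ to $\sqrt{\omega_b-1}$. The same two numbers occur in Kahan's bounds for SOR with a nonnegative symmetric Jacobi matrix (cf. [15, §4.4]).

For a non-Hermitian example, let $R_v$, $0<v<1$, be the rectangle $|\operatorname{Re}z|\le v$, $|\operatorname{Im}z|\le1$ of [11, Example 5]. Corollary 3 gives $\kappa_d^{\rm cyc}(R_v)=\kappa(R_v)^{d/(d-1)}$ for every even $d$.

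## References

1. Beck, A., Tetruashvili, L.: On the convergence of block coordinate descent type methods. SIAM J. Optim. **23**, 2037–2060 (2013)
2. Dereziński, M., Epperly, E.N., Meyer, R.A.: The matrix-vector complexity of $Ax=b$. arXiv:2602.04842 (2026)
3. Drori, Y., Taylor, A.B.: Efficient first-order methods for convex minimization: a constructive approach. Math. Program. **184**, 183–220 (2020)
4. Eiermann, M.: Fields of values and iterative methods. Linear Algebra Appl. **180**, 167–197 (1993)
5. Eiermann, M., Niethammer, W., Varga, R.S.: A study of semiiterative methods for nonsymmetric systems of linear equations. Numer. Math. **47**, 505–533 (1985)
6. Eiermann, M., Varga, R.S.: Is the optimal $\omega$ best for the SOR iteration method? Linear Algebra Appl. **182**, 257–277 (1993)
7. Grenander, U., Szegő, G.: Toeplitz Forms and Their Applications. Berkeley: University of California Press 1958
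8. Lee, Y.T., Sidford, A.: Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. Proc. 54th IEEE Symposium on Foundations of Computer Science, 147–156 (2013)
9. Lin, C.Y., Song, C., Diakonikolas, J.: Accelerated cyclic coordinate dual averaging with extrapolation for composite convex optimization. Proc. 40th International Conference on Machine Learning (2023)
10. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. New York: Wiley 1983
11. Niethammer, W., Varga, R.S.: The analysis of $k$-step iterative methods for linear systems from summability theory. Numer. Math. **41**, 177–206 (1983)
12. Oswald, P.: On the convergence rate of SOR: a worst case estimate. Computing **52**, 245–255 (1994)
13. Rantzer, A., Megretski, A.: A convex parameterization of robustly stabilizing controllers. IEEE Trans. Automat. Control **39**, 1802–1808 (1994)
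14. Sun, R., Ye, Y.: Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. Math. Program. **185**, 487–520 (2021)
15. Varga, R.S.: Matrix Iterative Analysis. Englewood Cliffs: Prentice-Hall 1962
16. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. Advances in Neural Information Processing Systems **29** (2016)
17. Young, D.M.: Iterative Solution of Large Linear Systems. New York: Academic Press 1971
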